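# The envelope term in semi-infinite programming: a necessary and sufficient condition for almost every linear perturbation

Claude

*Autonomous unpublished manuscript*

Kawasaki's second-order necessary condition for semi-infinite programs contains an envelope term, which is an upper limit over all small step sizes. We consider programs in $\mathbb R^n$ with an arbitrary compact metric index set, whose data are of class $C^2$ in the variable and only continuous in the index. We subtract a linear function $\langle c,x\rangle$ from the objective. For almost every $c$, we prove that the necessary condition, with the envelope term taken along sequences of step sizes, implies quadratic growth at every stationary point where the Mangasarian–Fromovitz condition holds. This rests on a general theorem, which shows in particular that every proper lower semicontinuous convex function on $\mathbb R^n$ is parabolically regular almost everywhere on the graph of its subdifferential. An example in $\mathbb R^3$ shows that, with the original envelope term, sufficiency can fail for a set of $c$ of positive measure.

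## 1. Introduction

We study the family of problems

$$(\mathrm{SIP}_c)\qquad \text{minimize } f(x)-\langle c,x\rangle\quad\text{subject to } g(x,t)\le 0\quad\forall t\in T,$$

where $x,c\in\mathbb R^n$ and $T$ is a compact metric space. The standing assumptions are those of Kawasaki [13]: $f$ is of class $C^2$, and $g$, $g_x$, $g_{xx}$ are continuous on $\mathbb R^n\times T$.

Infinitely many constraints can form an envelope that is more curved than any one of them. Kawasaki [12, 13] found the resulting correction to the Hessian of the Lagrangian. Let $y$ be a critical direction at $x$, and put $u(t)=-g(x,t)$ and $v(t)=-g_x(x,t)y$. His term can be written as

$$E(t;y)=\limsup_{s\to+0,\ t'\to t}\ -\frac{u(t')+sv(t')}{s^2}.\tag{1.1}$$

Maximizing over $s$ gives his expression $v^2/4u$. For a sequence $\sigma=(s_k)$ of positive numbers tending to zero, one may use instead

$$E_\sigma(t;y)=\limsup_{k\to\infty,\ t'\to t}\ -\frac{u(t')+s_kv(t')}{s_k^2}\ \le\ E(t;y).\tag{1.2}$$

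This gives a sharper necessary condition of the same form; see Cominetti [6], Cominetti and Penot [7] and Bonnans and Shapiro [3].

Like the conditions of Ben-Tal and Zowe [1], these conditions test the problem along parabolas $x+sy+s^2w$. The basic question is whether this is enough. At an individual point it need not be, and the known sufficiency theorems assume additional structure. Kawasaki [13, Theorem 4.1] takes $T$ convex in $\mathbb R^r$, requires $E<+\infty$ in every direction, and excludes vibration of $u$ and $v$. Other theorems assume a local reduction to finitely many smooth constraints [11], second-order regularity [2], or parabolic regularity [15, 17]. Without such assumptions, quadratic growth is characterized by the second subderivative ([17, Theorem 13.24], [5]), whose definition tests all paths.

Generic results also rely on structure. Spingarn and Rockafellar [18] treat finitely many constraints. Drusvyatskiy, Ioffe and Lewis [8] show that parabolic conditions are generically exact for semialgebraic problems, using the existence of an active manifold.

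The purpose of this paper is to prove generic exactness with no structural assumption.

* Every proper lower semicontinuous convex function on $\mathbb R^n$ is parabolically regular almost everywhere on the graph of its subdifferential. The same holds locally for prox-regular, subdifferentially continuous functions (Theorem 3.1 and Corollary 3.1).
* For almost every $c$, at every regular stationary point of $(\mathrm{SIP}_c)$, the necessary condition with the terms (1.2) is equivalent to local minimality and to quadratic growth (Theorem 4.2). The constraints are not perturbed.
* This is false with the term (1.1), even if $n=3$ and $g$ is affine in $x$ (Theorem 5.1). Thus vibration of the envelope can persist for a set of objectives of positive measure.

Two facts behind Theorem 4.2 are known. Second subderivatives of convex functions are generalized quadratic forms almost everywhere (Rockafellar [16]), and the area formula makes such forms nondegenerate for almost every $c$ (compare Fu [10]). What is new is that parabolas attain these forms.

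The proof uses a version of the Macbeath regions of convex geometry. Lemma 2.1(a) is their classical engulfing property [9]. Lemma 2.2 is a quantitative relative of the theorem that the relative boundaries of the faces of a convex function form a null set (Larman [14], Caravenna and Daneri [4]). We combine these with a singular integral estimate that is invariant under linear maps.

The Lebesgue outer measure of a set $B$ is denoted by $|B|$, and the mean over $B$ by $\operatorname{av}_B$. We write $B_r$ for the open ball of radius $r$ about the origin, and $\partial_a$ for the derivative along a vector $a$, which need not have unit length. A *null sequence* is a sequence of positive numbers tending to zero.

## 2. Preliminary results

In this section $\Omega\subset\mathbb R^n$ is an open cube, $\varphi$ is a convex $C^1$ function on a neighborhood of its closure, and $h>0$.

**Definition 2.1.** For $q\in\Omega$, put

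$$D(q;p):=\varphi(q+p)-\varphi(q)-\langle\nabla\varphi(q),p\rangle\quad\text{if } q+p\in\Omega,$$

and $D(q;p):=+\infty$ otherwise. Put

$$M(q):=\{p;\ D(q;p)+D(q;-p)<h\}.$$

The function $D(q;\cdot)$ is convex and nonnegative. The set $M(q)$ is open, bounded, convex and symmetric. It can be arbitrarily elongated, so our estimates must not depend on its shape.

**Lemma 2.1** (Averaging). *(a) If $z\in q+\frac1{16}M(q)$, then $\frac14M(q)\subset M(z)\subset4M(q)$.*

*(b) For $0<\theta\le\frac1{16}$ and measurable $F\ge0$,*

$$16^{-n}\int_\Omega F\ \le\ \int_\Omega\big(\operatorname{av}_{z+\theta M(z)}F\big)\,dz\ \le\ 16^n\int_\Omega F.$$

*Proof.* (a) If $z-q$ and $p$ lie in $\frac14M(q)$, then $D(q;z-q\pm p)<h/2$. Hence

$$D(z;p)+D(z;-p)=D(q;z-q+p)+D(q;z-q-p)-2D(q;z-q)<h.$$

So $z-q\in\frac14M(q)$ implies $\frac14M(q)\subset M(z)$. If $z-q\in\frac1{16}M(q)$, it follows that $q-z\in\frac14M(z)$, and we may exchange $q$ and $z$.

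(b) By Fubini's theorem, the middle integral equals $\int_\Omega F(q)\int_{Z(q)}|\theta M(z)|^{-1}dz\,dq$, where $Z(q)=\{z;\ q\in z+\theta M(z)\}$. By (a),

$$q+\tfrac\theta4M(q)\subset Z(q)\subset q+4\theta M(q),$$

and $4^{-n}\le|M(z)|/|M(q)|\le4^n$ on $Z(q)$. So the inner integral lies between $16^{-n}$ and $16^n$. ∎

The next lemma says that most points lie well inside their own sublevel sets.

**Lemma 2.2** (Centering). *For $\Lambda>0$, let $\mathcal B_\Lambda$ be the set of $q\in\Omega$ for which $\{p;\ D(q;p)<h\}\not\subset\Lambda M(q)$. Then $|\mathcal B_\Lambda|\le C|\Omega|/\Lambda$, where $C$ depends only on $n$.*

*Proof.* We may assume $\Lambda>256$. For $z\in\Omega$ put

$$K(z):=\{r\in5M(z);\ D(z;r)\le5h\},\qquad \Gamma(z):=K(z)\setminus(1-256/\Lambda)K(z).$$

The set $K(z)$ is convex and contains $M(z)$, and $|\Gamma(z)|\le C|M(z)|/\Lambda$.

Let $q\in\mathcal B_\Lambda$, and choose $p\notin\Lambda M(q)$ with $D(q;p)<h$. Put $z_0=q+p/2$ and $M_0=M(z_0)$. We claim that

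$$q-z\in\Gamma(z)\qquad\forall z\in z_0+\tfrac1{16}M_0.\tag{2.1}$$

Let $\psi=D(q;\cdot-q)\ge0$. Since $\psi(q)=0$ and $\psi(q+p)<h$, we have $p/2\in M_0$ and $\psi(z_0)<h/2$. For $r\in M_0$,

$$\psi(z_0+r)\le\psi(z_0+r)+\psi(z_0-r)<2\psi(z_0)+h<2h.$$

For $z$ as in (2.1), convexity gives $\langle\nabla\psi(z),r\rangle\le2\psi(z+r/2)$. Hence

$$|\langle\nabla\psi(z),r\rangle|\le4h\qquad\forall r\in M_0.\tag{2.2}$$

Now $q-z\in\frac{17}{16}M_0\subset5M(z)$, and $D(z;q-z)\le\langle\nabla\psi(z),z-q\rangle\le5h$. Thus $q-z\in K(z)$.

On the other hand, $p/\Lambda\notin M(q)$ and $\psi(q+p/\Lambda)<h/2$, so $\psi(q-p/\Lambda)\ge h/2$. By convexity, the point $q'=q-32p/\Lambda$ satisfies $\psi(q')\ge16h$. Since $q'-z\in2M_0$, (2.2) gives

$$D(z;q'-z)\ge16h-2h-8h>5h.$$

So $q'-z\notin K(z)$. But $q'-q\in(64/\Lambda)M_0\subset(256/\Lambda)K(z)$. By convexity of $K(z)$, the vector $q-z$ cannot belong to $(1-256/\Lambda)K(z)$. This proves (2.1).

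By (2.1) and Lemma 2.1(a), the function

$$q\mapsto\int_\Omega 1_{\Gamma(z)}(q-z)\,|M(z)|^{-1}dz$$

is at least $64^{-n}$ on $\mathcal B_\Lambda$. Its integral is at most $C|\Omega|/\Lambda$. ∎

**Lemma 2.3.** *Let $U\in W^{2,\infty}(\mathbb R^n)$ have compact support. For all vectors $a,b$ and all $\tau>0$,*

$$\|\partial_bU\|_1\le C\big(\|U\|_1\|\partial_b^2U\|_1\big)^{1/2},\qquad
|\{|\partial_a\partial_bU|>\tau\}|\le\frac C\tau\big(\|\partial_a^2U\|_1\|\partial_b^2U\|_1\big)^{1/2},$$

*where $C$ is an absolute constant.*

*Proof.* Taylor's formula gives $\|\partial_bU\|_1\le2\|U\|_1/r+r\|\partial_b^2U\|_1/2$ for all $r>0$. This proves the first inequality.

In the plane, the Calderón–Zygmund weak type estimate [19, Chapters II and III] gives $|\{|\partial_1\partial_2U|>\tau\}|\le C\|\Delta U\|_1/\tau$. If $a,b$ are independent, take them as the first two basis vectors and integrate over the other coordinates. This bounds $|\{|\partial_a\partial_bU|>\tau\}|$ by $C(\|\partial_a^2U\|_1+\|\partial_b^2U\|_1)/\tau$, since the Jacobian is the same on both sides. Replace $(a,b)$ by $(ra,b/r)$ and minimize over $r$. If $a,b$ are dependent, use Chebyshev's inequality. ∎

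Suppose now that $\nabla\varphi$ is Lipschitz with constant $\kappa>0$. For $\eta\in\mathbb R^n$ and small $s>0$, define almost everywhere

$$R_{s,\eta}(q):=\nabla\varphi(q+s\eta)-\nabla\varphi(q)-s\nabla^2\varphi(q)\eta.$$

Rademacher's theorem gives $R_{s,\eta}(q)=o(s)$ almost everywhere. We need much more in the directions in which $\varphi$ is nearly flat.

**Lemma 2.4** (Main estimate). *Let $a=\operatorname{av}_\Omega\partial_\eta^2\varphi$ and $\omega=\operatorname{av}_\Omega|\partial_\eta^2\varphi-a|$. For $\varepsilon>0$, let $N_s$ be the set of $q\in\Omega$ at which the following fails:*

$$|\langle R_{s,\eta}(q),p\rangle|\le\varepsilon\big(s^2+D(q;p)\big)\qquad\forall p\in\Omega-q.\tag{2.3}$$

*Then*

$$\limsup_{s\to+0}|N_s|\le C\varepsilon^{-1/2}\omega^{1/4}|\Omega|,$$

*where $C$ depends only on $n$, $\kappa$ and $|\eta|$.*

*Proof.* Put $e=s\eta$, $\theta=1/(64\sqrt n)$ and $h=(1+65\sqrt{n\kappa}\,|\eta|)^2s^2$. For $\tau>0$ let

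$$Y:=\Big\{q\in\Omega;\ \sup_{p\in M(q)}|\langle R_{s,\eta}(q),p\rangle|>\tau s^2\Big\},\qquad
\omega(z):=\operatorname{av}_{z+\frac1{16}M(z)}|\partial_\eta^2\varphi-a|.$$

We first show that

$$\operatorname{av}_{z+\theta M(z)}1_Y\le C\omega(z)^{1/2}/\tau\quad\text{if }\operatorname{dist}(z,\partial\Omega)\ge(h/\kappa)^{1/2}.\tag{2.4}$$

For such $z$, the set $M(z)$ contains the open ball of radius $(h/\kappa)^{1/2}$, so $e\in\theta M(z)$. By John's theorem we can choose affine coordinates with origin $z$ in which

$$B_4\subset\tfrac1{16}M(z)\subset B_{4\sqrt n}.$$

We use these coordinates, and their Lebesgue measure, until (2.4) is proved. Then $B_{1/\sqrt n}\subset\theta M(z)\subset B_1$, and so $|e|\le1$.

Subtract from $\varphi$ its tangent plane at $z$, which does not change $R_{s,\eta}$. Then $0\le\varphi\le h\le Cs^2$ on $B_4$. Convexity gives

$$\|\nabla\varphi\|_{L^\infty(B_3)}+\|\nabla^2\varphi\|_{L^1(B_3)}\le Cs^2.\tag{2.5}$$

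For the second term, bound the Hessian by $\Delta\varphi$ and integrate against a cutoff function.

On $B_2$ define

$$U:=\frac12\int_{-1}^1\varphi(\cdot+re)\,dr-\varphi-\frac{as^2}6,\qquad
W:=\frac{\varphi(\cdot+e)+\varphi(\cdot-e)}2-\varphi-\frac{as^2}2.$$

Then $W+\partial_eU=\varphi(\cdot+e)-\varphi-\partial_e\varphi-as^2/2$, and hence

$$R_{s,\eta}=\nabla W+\nabla\partial_eU.\tag{2.6}$$

Put $\gamma=\partial_e^2\varphi-as^2$ and $\gamma_r=\gamma(\cdot+re)$. Taylor's formula gives, with all integrals over $[-1,1]$,

$$W=\tfrac12\int(1-|r|)\gamma_r\,dr,\qquad U=\tfrac14\int(1-|r|)^2\gamma_r\,dr,$$

$$\partial_eU=\tfrac12\int(\operatorname{sgn}r)(1-|r|)\gamma_r\,dr,\qquad \partial_e^2U=\tfrac12\int\gamma_r\,dr-\gamma.$$

So each of these four functions has $L^1(B_2)$-norm at most $2\|\gamma\|_{L^1(B_3)}\le C\omega(z)s^2$. Let $\chi$ be a fixed smooth function, equal to $1$ on $B_1$ and supported in $B_2$. Using also (2.5), we obtain

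$$\|\chi W\|_1+\|\partial_e^2(\chi U)\|_1\le C\omega(z)s^2,\qquad
\|\nabla^2(\chi W)\|_1+\|\nabla^2(\chi U)\|_1\le Cs^2.$$

Apply the first inequality of Lemma 2.3 to $\chi W$. Apply the second to $\chi U$, with the vector $e$ and each coordinate vector. By (2.6),

$$|\{q\in B_1;\ |R_{s,\eta}(q)|>\tau's^2\}|\le C\omega(z)^{1/2}/\tau'\qquad\forall\tau'>0.$$

For $q\in z+\theta M(z)$ we have $M(q)\subset4M(z)\subset B_{256\sqrt n}$. This proves (2.4).

We return to the original coordinates. The points $z$ excluded in (2.4) have measure $O(s)$. Both halves of Lemma 2.1(b) and the Schwarz inequality give

$$|Y|\le C\tau^{-1}\int_\Omega\omega(z)^{1/2}dz+O(s)\le C\tau^{-1}\omega^{1/2}|\Omega|+O(s).$$

Let $q\notin Y\cup\mathcal B_\Lambda$ be a point where $\nabla^2\varphi$ exists, and let $p\in\Omega-q$. The vector $p'=hp/(h+D(q;p))$ satisfies $D(q;p')<h$, so $p'\in\Lambda M(q)$. Since $s^2\le h$,

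$$|\langle R_{s,\eta}(q),p\rangle|\le\Lambda\tau s^2\,\frac{h+D(q;p)}h\le\Lambda\tau\big(s^2+D(q;p)\big).$$

Take $\tau=\varepsilon/\Lambda$. By Lemma 2.2,

$$\limsup_{s\to+0}|N_s|\le C\big(\Lambda^{-1}+\Lambda\omega^{1/2}/\varepsilon\big)|\Omega|.$$

It remains to take the infimum over $\Lambda$. ∎

## 3. Parabolic regularity almost everywhere

**Definition 3.1** (cf. [17, Definition 13.65]). Let $F:\mathbb R^n\to(-\infty,+\infty]$ be finite at $x$, and put $F_{x,\xi}(z):=F(x+z)-F(x)-\langle\xi,z\rangle$. We call $F$ *parabolically regular* at $x$ for $\xi$ if, for every $y$,

$$\liminf_{s\to+0,\ y'\to y}\frac{F_{x,\xi}(sy')}{s^2}
=\inf_w\ \liminf_{s\to+0,\ w'\to w}\frac{F_{x,\xi}(sy+s^2w')}{s^2}.\tag{3.1}$$

The left side never exceeds the right side. If we add a $C^2$ function to $F$ and its gradient at $x$ to $\xi$, both sides change by the same finite amount.

**Theorem 3.1.** *Let $G:\mathbb R^n\to(-\infty,+\infty]$ be proper, and let $O\subset\mathbb R^n$ be open. Suppose that $X:O\to\mathbb R^n$ is locally Lipschitz and that $X(q)$ minimizes $G-\langle q,\cdot\rangle$ on $\mathbb R^n$ for each $q\in O$. Fix a null sequence $(s_k)$.*

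*Then, for almost every $q\in O$, the derivative $A=X'(q)$ exists and is symmetric and positive semidefinite, and the following hold with $x=X(q)$ and*

$$Q(y):=\sup_\eta\{\langle y,\eta\rangle-\tfrac12\langle A\eta,\eta\rangle\}.$$

*(i) For every $y$, $\ \liminf_{s\to+0,\,y'\to y}G_{x,q}(sy')/s^2\ge Q(y)$.*

*(ii) For every $y\in\operatorname{range}A$ and $\delta>0$, there are a subsequence of $(s_k)$ and a convergent sequence $(w_k)$ along which*

$$G_{x,q}(s_ky+s_k^2w_k)\le(Q(y)+\delta)s_k^2.$$

*In particular, $G$ is parabolically regular at $x$ for $q$.*

Note that $Q(A\eta)=\frac12\langle A\eta,\eta\rangle$, and that $Q=+\infty$ outside the range of $A$.

*Proof.* Let $\varphi$ be the Fenchel conjugate of $G$. It is finite on $O$, and $X$ is a continuous selection of its subdifferential there. Hence $\nabla\varphi=X$ on $O$, and Rademacher's theorem gives the assertions about $A$.

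We may work in a cube $\Omega_0$ whose closure lies in $O$. For small $p$, Fenchel's inequality reads

$$G_{x,q}(z)\ge\langle p,z\rangle-D(q;p),\quad\text{with equality if } z=X(q+p)-x.\tag{3.2}$$

Taking $z=sy'$ and $p=s\eta$ gives (i). We prove (ii) in three steps.

*Step 1.* Fix a finite set $\Xi\subset\mathbb Q^n$ and a rational $\varepsilon>0$. We claim that for almost every $q$ there is $\rho>0$ such that, for infinitely many $k$,

$$|\langle R_{s_k,\eta}(q),p\rangle|\le\varepsilon\big(s_k^2+D(q;p)\big)\qquad\forall\eta\in\Xi,\ |p|\le\rho.\tag{3.3}$$

Divide $\Omega_0$ into $j^n$ congruent cubes $\Omega$, and let $\omega_{\Omega,\eta}$ be the oscillations in Lemma 2.4. The averages of an integrable function over these cubes converge to it in $L^1$. So Hölder's inequality gives

$$\alpha_j:=\sum_{\eta\in\Xi}\sum_\Omega\omega_{\Omega,\eta}^{1/4}|\Omega|\to0\qquad(j\to\infty).$$

For fixed $j$, let $N^k$ be the union of the sets $N_{s_k}$ over all $\Omega$ and $\eta$. By Lemma 2.4 and Fatou's lemma, the set of points that lie in $N^k$ for all large $k$ has measure at most $C\varepsilon^{-1/2}\alpha_j$, with $C$ independent of $j$. Every other point $q$ of an open cube $\Omega$ has the claimed property, with any $\rho<\operatorname{dist}(q,\partial\Omega)$. Letting $j\to\infty$ proves the claim.

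There are only countably many pairs $(\Xi,\varepsilon)$. Fix a point $q$ at which $A$ exists and the claim holds for all of them.

*Step 2.* Let $y=A\eta_0$, and choose a rational $\varepsilon>0$ with $\varepsilon Q(y)+3\varepsilon\le\delta$. Let $\Xi$ be the vertex set of a rational simplex containing $(1+\varepsilon)\eta_0$. Take the simplex so small that

$$\tfrac12\langle A\eta,\eta\rangle\le(1+\varepsilon)^2Q(y)+\varepsilon\qquad\forall\eta\in\Xi.$$

Let $s=s_k$ satisfy (3.3). The tangent plane of $\varphi$ at $q+s\eta$ lies below $\varphi$, so

$$\begin{aligned}D(q;p)&\ge D(q;s\eta)+\langle X(q+s\eta)-x,\ p-s\eta\rangle\\
&=s\langle A\eta,p\rangle+\langle R_{s,\eta}(q),p\rangle-\tfrac12s^2\langle A\eta,\eta\rangle+o(s^2).\end{aligned}$$

The remainder does not depend on $p$. For large $k$, (3.3) therefore gives

$$s\langle A\eta,p\rangle\le(1+\varepsilon)D(q;p)+s^2\big((1+\varepsilon)^2Q(y)+3\varepsilon\big)\qquad\forall\eta\in\Xi,\ |p|\le\rho.$$

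The left side is linear in $\eta$, so we may put $\eta=(1+\varepsilon)\eta_0$. Dividing by $1+\varepsilon$, we get

$$s\langle y,p\rangle-D(q;p)\le(Q(y)+\delta)s^2\qquad\forall|p|\le\rho.\tag{3.4}$$

*Step 3.* Let $p$ maximize the left side of (3.4) over $|p|\le\rho$, and put $z=X(q+p)-x$. The gradient $sy-z$ is an outer normal to the ball at $p$, or zero. Hence $\langle sy-z,p\rangle=\rho|sy-z|$. By the case of equality in (3.2),

$$G_{x,q}(z)+\rho|sy-z|=s\langle y,p\rangle-D(q;p)\le(Q(y)+\delta)s^2.$$

Since $G_{x,q}\ge0$, the vectors $w_k=(z-sy)/s^2$ have length at most $(Q(y)+\delta)/\rho$. A convergent subsequence gives (ii). ∎

**Corollary 3.1.** *Let $F$ be a proper lower semicontinuous convex function on $\mathbb R^n$. Then $F$ is parabolically regular at $x$ for $\xi$ for almost every $(x,\xi)\in\operatorname{gph}\partial F$, with respect to $n$-dimensional Hausdorff measure. The same holds near $(\bar x,\bar\xi)$ if, instead of being convex, $F$ is prox-regular and subdifferentially continuous at $\bar x$ for $\bar\xi$.*

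*Proof.* In the convex case take $G=F+|\cdot|^2/2$, and let $X$ be the proximal map of $F$. The map $q\mapsto(X(q),q-X(q))$ is Lipschitz and onto $\operatorname{gph}\partial F$. It carries the exceptional set of Theorem 3.1 to a null set.

In the second case, set $F=+\infty$ outside a small closed ball about $\bar x$, and take $G=F+r|\cdot|^2/2$ with $r$ large. By [17, Proposition 13.37], the minimizer $X(q)$ is unique and Lipschitz near $\bar\xi+r\bar x$, and $q\mapsto(X(q),q-rX(q))$ parametrizes the graph near $(\bar x,\bar\xi)$. We conclude in the same way. ∎

## 4. Second-order necessary and sufficient conditions for $(\mathrm{SIP}_c)$

In this section $\mathcal F$ is the feasible set and $J:=f-\langle c,\cdot\rangle$. For $x\in\mathcal F$ we put

$$T(x):=\{t\in T;\ g(x,t)=0\},\qquad T(x;y):=\{t\in T(x);\ g_x(x,t)y=0\}.$$

**Definition 4.1.** A point $x\in\mathcal F$ is *regular* if some $z$ satisfies $g_x(x,t)z<0$ for all $t\in T(x)$. A *multiplier* at $x$ is a finite, possibly empty, family of pairs $\lambda_i>0$, $t_i\in T(x)$ such that

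$$\nabla J(x)+\sum_i\lambda_ig_x(x,t_i)=0.$$

The point $x$ is *stationary* if it has a multiplier. A direction $y$ is *critical* if $\langle\nabla J(x),y\rangle=0$ and $g_x(x,t)y\le0$ on $T(x)$.

We fix one null sequence $\sigma_0$, for instance $(2^{-k})$.

**Definition 4.2.** *Condition (N)* holds at $x$ if the following is true. For each critical $y$ and each subsequence $\sigma$ of $\sigma_0$ with $\sup_tE_\sigma(t;y)<+\infty$, there is a multiplier with at most $n+1$ points such that

$$y^Tf''(x)y+\sum_i\lambda_i\{y^Tg_{xx}(x,t_i)y+2E_\sigma(t_i;y)\}\ge0.\tag{4.1}$$

*Condition (S)* is the same, with strict inequality whenever $y\ne0$.

The next theorem is the known sequential form of [13, Theorem 3.1]; compare [6] and [3]. We include the short proof.

**Theorem 4.1** (Necessary condition). *For every $c$, condition (N) holds at every regular local minimum point of $(\mathrm{SIP}_c)$.*

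*Proof.* Let $y$ and $\sigma=(s_k)$ be as in (N). The function $E_\sigma(\cdot;y)$ is upper semicontinuous. It is nonnegative on $T(x;y)$ and equals $-\infty$ elsewhere. Consider the compact subset of $\mathbb R^{n+1}$ formed by $(0,-1)$, $(\nabla J(x),\frac12y^Tf''(x)y)$ and the points

$$\big(g_x(x,t),\ \tfrac12y^Tg_{xx}(x,t)y+\beta\big),\qquad t\in T(x;y),\quad0\le\beta\le E_\sigma(t;y).$$

Suppose that its convex hull does not contain $0$. Then some vector $(w,1)$ has negative inner product with all its points. Uniformly in $t$,

$$g(x+sy+s^2w,t)=-u(t)-sv(t)+s^2\{g_x(x,t)w+\tfrac12y^Tg_{xx}(x,t)y\}+o(s^2).\tag{4.2}$$

By (1.2) and the compactness of $T$, the point $x+s_ky+s_k^2w$ is feasible for large $k$. Its objective value is less than $J(x)$, a contradiction.

So $0$ is a convex combination of at most $n+2$ of the points. By regularity, the weight of $(\nabla J(x),\frac12y^Tf''(x)y)$ is positive. Dividing by it gives a multiplier that satisfies (4.1). ∎

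Let $N(x)$ be the convex cone generated by $0$ and the vectors $g_x(x,t)$, $t\in T(x)$. The following fact is standard.

**Lemma 4.1.** *Each regular point $\bar x$ has an open neighborhood $O$ on which the nearest point map $P$ onto $\mathcal F$ is single-valued and Lipschitz. Moreover, $P(x+\nu)=x$ for each $x\in\mathcal F\cap O$ and all sufficiently small $\nu\in N(x)$.*

*Proof.* By compactness there are a ball $V$ about $\bar x$, a unit vector $z$ and $\alpha>0$ such that $g_x(x,t)z\le-\alpha$ for $x\in\mathcal F\cap V$ and $t\in T(x)$. So any $\nu=\sum\lambda_ig_x(x,t_i)\in N(x)$ satisfies $\sum\lambda_i\le|\nu|/\alpha$. Taylor's formula then gives

$$\langle\nu,x'-x\rangle\le C|\nu||x'-x|^2\qquad\forall x,x'\in\mathcal F\cap V,\ \nu\in N(x).$$

Adding two such inequalities, we obtain

$$|x-x'|\le2|(x+\nu)-(x'+\nu')|\tag{4.3}$$

whenever $\nu\in N(x)$ and $\nu'\in N(x')$ have length at most $1/(4C)$.

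If $q$ is close to $\bar x$, each nearest point $x$ lies in $V$, and $q-x$ is small. Also $q-x\in N(x)$, by Theorem 4.1 with $y=0$. Both assertions now follow from (4.3). ∎

**Theorem 4.2** (Necessary and sufficient condition). *There is a null set $Z\subset\mathbb R^n$, depending on $f$, $g$ and $\sigma_0$, with the following property. For every $c\notin Z$ and every regular stationary point $x$ of $(\mathrm{SIP}_c)$, these statements are equivalent:*

*(a) $x$ is a local minimum point;*

*(b) there is $\alpha>0$ such that $J(x')\ge J(x)+\alpha|x'-x|^2$ for all feasible $x'$ near $x$;*

*(c) condition (N) holds at $x$;*

*(d) condition (S) holds at $x$.*

*Proof.* We have (b)⇒(a), and (a)⇒(c) by Theorem 4.1. Applying that theorem to $f-\alpha|\cdot-x|^2$ gives (b)⇒(d). Clearly (d)⇒(c). It remains to define $Z$ and to prove (c)⇒(b).

Cover the regular points by countably many sets $O$ as in Lemma 4.1. Let $G=|\cdot|^2/2$ on $\mathcal F$ and $G=+\infty$ elsewhere. Theorem 3.1 applies on each $O$, with $X=P$ and the sequence $\sigma_0$. For each positive integer $m$, define the locally Lipschitz map

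$$\Psi_m(q):=\nabla f(P(q))+m(q-P(q)),\qquad q\in O.$$

Consider the points $q$ at which the conclusion of Theorem 3.1 fails, or at which $\Psi_m'(q)$ is singular. By the area formula, their image under $\Psi_m$ is null. Let $Z$ be the union of these images over all $O$ and $m$.

Let $c\notin Z$, and let $x\in O$ be a regular stationary point. Then $\nu:=-\nabla J(x)\in N(x)$. For large $m$, the point $q=x+\nu/m$ satisfies $P(q)=x$ and $\Psi_m(q)=c$. So the conclusion of Theorem 3.1 holds at $q$, and

$$\Psi_m'(q)=f''(x)A+m(I-A)$$

is invertible.

If $x+z\in\mathcal F$, then $G_{x,q}(z)=|z|^2/2-\langle\nu,z\rangle/m$. Therefore

$$J(x+z)-J(x)=mG_{x,q}(z)+\tfrac12z^Tf''(x)z-\tfrac m2|z|^2+o(|z|^2).\tag{4.4}$$

Put $\Theta(y):=2mQ(y)+y^Tf''(x)y-m|y|^2$. Then $\Theta=+\infty$ outside the range of $A$, and

$$\Theta(A\eta)=\langle A\Psi_m'(q)\eta,\eta\rangle.$$

The matrix $A\Psi_m'(q)$ is symmetric, vanishes on $\ker A$, and has the same rank as $A$. So $\Theta$ is a nondegenerate quadratic form on the range of $A$. Thus either $\Theta(y)>0$ for all $y\ne0$, or $\Theta(y)<0$ for some $y$.

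In the first case (b) holds. Otherwise there would be feasible points $x+z_j\to x$, with $z_j\ne0$, such that $J(x+z_j)-J(x)\le o(|z_j|^2)$ and $z_j/|z_j|\to y$. Then (4.4) and Theorem 3.1(i) would give $\Theta(y)\le0$.

In the second case we show that (N) fails. By Theorem 3.1(ii) and (4.4), there are a subsequence $\sigma=(s_k)$ of $\sigma_0$, vectors $w_k\to w$ and $\delta>0$ such that the points $x_k=x+s_ky+s_k^2w_k$ are feasible and

$$0\le G_{x,q}(x_k-x)=O(s_k^2),\qquad J(x_k)-J(x)\le-\delta s_k^2.$$

The first relation gives $\langle\nu,y\rangle=0$. Together with the feasibility of $x_k$, this shows that $y$ is critical. The second relation gives

$$y^Tf''(x)y-2\langle\nu,w\rangle<0.\tag{4.5}$$

Feasibility and the expansion (4.2) also give

$$2E_\sigma(t;y)+y^Tg_{xx}(x,t)y\le-2g_x(x,t)w\qquad\forall t\in T.$$

In particular, $E_\sigma(\cdot;y)$ is bounded above. Every multiplier satisfies $\sum\lambda_ig_x(x,t_i)=\nu$. So for every multiplier, the left side of (4.1) is at most the left side of (4.5). Hence (N) fails. ∎

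## 5. An envelope that vibrates almost everywhere

We now show that $E_\sigma$ cannot be replaced by $E$ in Theorem 4.2.

Let $T=[0,1]^2$. Subscripts on functions of $q=(q_1,q_2)$ denote partial derivatives. We put

$$\Delta_d\varphi(q):=\varphi(q+d)+\varphi(q-d)-2\varphi(q),\qquad
\|\varphi\|:=\|\varphi\|_{C^1(T)}+\|\nabla\varphi_1\|_{C(T)}.$$

The construction adds rapid oscillations in stages, as in convex integration.

**Lemma 5.1.** *Let $\varphi$ be smooth with positive definite Hessian on $T$, and let $0<\varepsilon<1$. Then there are a function $\psi$ of the same kind, with $\|\psi-\varphi\|<\varepsilon$, and a compact set $Y\subset T$, with $|T\setminus Y|<\varepsilon$, such that for each $q\in Y$ some $d$ satisfies*

$$|d|<\varepsilon,\qquad q\pm d\in\operatorname{int}T,\qquad\Delta_d\psi(q)<\varepsilon\langle\nabla\psi_1(q),d\rangle^2.\tag{5.1}$$

*Proof.* *Step 1.* Let $H$ be a positive definite matrix, and let $\delta>0$. We construct a smooth function $\zeta$ on $\mathbb R^2$, bounded together with its derivatives, such that $\beta(q)=\frac12\langle Hq,q\rangle+\zeta(q)$ has these properties:

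1. $\nabla^2\beta$ is uniformly positive definite, and $|\nabla\zeta_1|<\delta$.
2. On a set of density greater than $1-\delta$, we have $\Delta_d\beta<\delta\langle\nabla\beta_1,d\rangle^2$, with $d$ taken from a finite set. The set in question is a finite disjoint union of doubly periodic sets.

A shear $(q_1,q_2)\mapsto(q_1+rq_2,q_2)$ preserves $\partial_1$. After decreasing $\delta$, we may therefore assume $H=\operatorname{diag}(a,\rho)$. Fix $0<\kappa<\min(a,\delta)$. Fix a smooth function $\chi$ supported in $[0,1]$, with $\chi'\ne0$ almost everywhere there and $|\chi|,|\chi'|,|\chi''|\le1/4$. Let $\Lambda>1$ be large.

Remove from $[0,1]$ its closed middle interval of relative length $1/(4\Lambda)$. Repeat this in each remaining interval, until the removed intervals have total length greater than $1-1/\Lambda$. Number them $I_1,\dots,I_N$ in the order of removal, and put $\ell_j=|I_j|$. The closed $\Lambda\ell_j$-neighborhood $I_j^*$ of $I_j$ lies in $(0,1)$ and does not meet $I_1,\dots,I_{j-1}$.

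Choose $m_j>0$ with

$$m_j\le\kappa\ell_j,\qquad\sum_{i>j}m_i\le m_j/2,\qquad\sum_jm_j<\rho.$$

There is a smooth positive function $k$ of period $1$ such that

$$k\ge m_j/\ell_j\ \text{ on } I_j,\qquad\int_0^1k=\rho,\qquad\int_{I_j^*}k\le2m_j\quad(j\ge2).$$

Indeed, take a smooth positive majorant of $\sum(m_j/\ell_j)1_{I_j}$ that is close to it in $L^1$, and add the missing mass inside $I_1$.

Choose $b$ with $b''=k$ and $b(r)-\rho r^2/2$ periodic. Let $\chi^{(j)}$ be $\chi$ transferred affinely to $I_j$ and extended with period $1$. Define

$$\beta(q):=\frac a2q_1^2+b(q_2)+\sum_jm_j\ell_j\,\chi^{(j)}(q_2)\sin(\alpha_jq_1),\qquad\alpha_j^2=\frac\kappa{m_j\ell_j}.$$

For $q_2\in I_j$ modulo $1$, with $\chi'$ evaluated at the corresponding point of $[0,1]$, we have

$$|\beta_{11}-a|\le\frac\kappa4,\qquad|\beta_{22}-k|\le\frac k4,\qquad
\beta_{12}^2=\kappa\frac{m_j}{\ell_j}\chi'^2\cos^2(\alpha_jq_1)\le\frac{\min(ak,\kappa^2)}{16}.$$

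Elsewhere $\nabla^2\beta=\operatorname{diag}(a,k)$. This gives property 1.

For $q_2\in I_j$ with $j\ge2$, take $d=(0,\Lambda\ell_j)$. Then

$$\Delta_d\beta(q)\le\Lambda\ell_j\int_{I_j^*}\tfrac54k\le3\Lambda\ell_jm_j,\qquad
\langle\nabla\beta_1(q),d\rangle^2=\kappa\Lambda^2\ell_jm_j\chi'^2\cos^2(\alpha_jq_1).$$

So the inequality in property 2 holds wherever $\chi'^2\cos^2(\alpha_jq_1)>3/(\delta\kappa\Lambda)$. The proportion of each strip on which this happens is independent of $j$, and it tends to $1$ as $\Lambda\to\infty$. The total length of $I_2,\dots,I_N$ also tends to $1$. This gives property 2.

*Step 2.* For $q^0\in\operatorname{int}T$, take $\zeta$ and $\beta$ from Step 1 with $H=\nabla^2\varphi(q^0)$ and $\delta=\varepsilon/4$. On a small disc $B\subset\operatorname{int}T$ about $q^0$, consider

$$\psi(q)=\varphi(q)+L^{-2}\vartheta(q)\zeta(Lq),$$

where $0\le\vartheta\le1$ is a smooth cutoff supported in $B$. As $L\to\infty$,

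$$\nabla^2\psi(q)=(1-\vartheta)H+\vartheta\nabla^2\beta(Lq)+(\nabla^2\varphi(q)-H)+O(1/L).$$

If $B$ is small and $L$ is large, this is positive definite and $\|\psi-\varphi\|<\varepsilon$.

Suppose that $\vartheta=1$ on the segment $[q-d/L,q+d/L]$. Then $L^2\Delta_{d/L}\psi(q)$ and $L\langle\nabla\psi_1(q),d/L\rangle$ differ from $\Delta_d\beta(Lq)$ and $\langle\nabla\beta_1(Lq),d\rangle$ by $O(\sup_B|\nabla^2\varphi-H|)$. On the set in property 2, the last two quantities are bounded away from zero, by property 1. So if $B$ is small and $L$ is large, (5.1) holds with $d/L$ whenever $Lq$ belongs to that set.

By Vitali's covering theorem, finitely many disjoint discs of this kind cover $T$ up to measure $\varepsilon/4$. Choose the cutoffs equal to $1$ on concentric subdiscs that lose at most $\varepsilon/4$ more, and make all the modifications at once. By periodicity, for large $L$ the points at which (5.1) fails have measure less than $\varepsilon$. Take for $Y$ a sufficiently large compact set of the remaining points. ∎

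**Theorem 5.1.** *There is a problem with $n=3$, $T=[0,1]^2$, $f$ quadratic, and $g$ affine in $x$ and of class $C^1$ in $t$, which has the following property. For every $c$ in a set of positive measure, $(\mathrm{SIP}_c)$ has a regular stationary point $x$, with a multiplier supported at one point $q\in T$, such that*

*(i) $E(q;y)=+\infty$ for every critical direction $y\ne0$;*

*(ii) $x$ is not a local minimum point.*

At these points the necessary condition of [13, Theorem 3.1] holds, since it imposes nothing on any $y\ne0$. The strict inequality (4.1) also holds for all critical $y\ne0$ if $E_\sigma$ is replaced by $E$. There is no conflict with [13, Theorem 4.1], which assumes $E<+\infty$.

*Proof.* Start from $|q|^2/2$ and apply Lemma 5.1 repeatedly, with $\varepsilon_k\le2^{-k-1}$ for $k\ge1$. We obtain functions $\varphi^k$ and compact sets $Y_k$. By compactness, the strict inequalities (5.1) on $Y_k$ persist under perturbations that are small in $\|\cdot\|$. Let $\varepsilon_k$ decrease so fast that they all hold for the limit $\varphi$.

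Then $\varphi$ is convex, $\varphi$ and $\varphi_1$ are of class $C^1$, and $\varphi_{11}\ge1/2$. Almost every $q$ lies in $Y_k$ for all large $k$. By Alexandrov's theorem, at almost every $q$ the gradient $\nabla\varphi$ has a symmetric derivative $A$. Then $Ae_1=\nabla\varphi_1(q)$, where $e_1=(1,0)$.

Fix an interior point $q$ with these properties, and define $D$ as in Section 2. There are $d_k\to0$ with

$$D(q;d_k)+D(q;-d_k)<\varepsilon_k\langle Ae_1,d_k\rangle^2.\tag{5.2}$$

So $A$ is not positive definite. Since $A_{11}\ge1/2$, its range is the line spanned by $Ae_1$.

For every $y'\in\mathbb R^2\setminus\{0\}$ there is a sequence $p_k\to0$ with

$$\langle y',p_k\rangle>0,\qquad D(q;p_k)=o(\langle y',p_k\rangle^2).\tag{5.3}$$

If $y'$ is parallel to $Ae_1$, take $p_k=\pm d_k$. Otherwise take $p_k\in\ker A$.

Write $x=(x',x_3)$, and define

$$f(x):=x_3-2|x'|^2,\qquad g(x,t):=\langle t,x'\rangle-\varphi(t)-x_3.$$

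Every feasible point is regular. For $0<\lambda<2$ put

$$x(q):=\big(\nabla\varphi(q),\ \langle q,\nabla\varphi(q)\rangle-\varphi(q)\big),\qquad
c(q,\lambda):=\big(\lambda q-4\nabla\varphi(q),\ 1-\lambda\big).$$

By convexity, $x=x(q)$ is feasible. It is stationary for $c=c(q,\lambda)$, with the multiplier $(\lambda,q)$.

A critical direction $y\ne0$ has $y_3=\langle q,y'\rangle$ and $y'\ne0$. Near $q$ we have $u(t)=D(q;t-q)$ and $v(t)=-\langle y',t-q\rangle$. Given $K>0$, take $t'=q+p_k$ and $s=\langle y',p_k\rangle/K$ in (1.1). By (5.3), we get $E(q;y)\ge K$. This proves (i).

Along the feasible curve $x(q+se_1)$, a direct computation gives

$$J(x(q+se_1))-J(x)=s^2\Big(\frac\lambda2A_{11}-2|Ae_1|^2\Big)+o(s^2).$$

The coefficient is negative, because $|Ae_1|^2\ge A_{11}^2\ge A_{11}/2$ and $\lambda<2$. This proves (ii).

Finally, $(q,\lambda)\mapsto c(q,\lambda)$ is differentiable at all the points considered. Its Jacobian there is $\lambda(4\operatorname{tr}A-\lambda)>0$. By the area formula, the image of these points has positive measure. ∎

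## 6. Concluding remark

The exceptional set in Theorem 4.2 cannot be omitted. Let

$$S(x')=\max(|x_1|^{3/2}-x_2,\,0)^{6/5}+|x_2|^{3/2}.$$

This function is convex and of class $C^1$. Near the origin it is the envelope of its tangent planes at the points of the unit disc. Minimize $x_3-|x'|^2$ subject to these planes lying below $x_3$. The origin is a regular stationary point. Since $S(sy')/s^2\to+\infty$ for every $y'\ne0$, conditions (N) and (S) hold there. But the objective is negative at the feasible points $(s,s^{3/2},s^{9/4})$ for small $s>0$.

Theorem 4.2 also covers the abstract problem of [12, 13] when the variable lies in $\mathbb R^n$ and the constraint space $V$ is separable. Let $K\subset V$ be a closed convex cone with an interior point $k_0$. A $C^2$ constraint $\Phi(x)\in K$ is equivalent to $\langle t,\Phi(x)\rangle\le0$ for all $t$ in the set $\{t\in K^o;\ \langle t,k_0\rangle=-1\}$, where $K^o$ is the polar cone. This set is compact and metrizable in the weak* topology. So for almost every linear perturbation, the sequential second-order conditions at regular stationary points have no gap, without any second-order regularity of $K$.

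Our proof uses the finite dimension of $x$ throughout, and we make no claim for infinite-dimensional variables.

## References

[1] Ben-Tal, A. and Zowe, J. (1982). A unified theory of first and second order conditions for extremum problems in topological vector spaces. Math. Programming Stud. **19** 39-76.

[2] Bonnans, J. F., Cominetti, R. and Shapiro, A. (1999). Second order optimality conditions based on parabolic second order tangent sets. SIAM J. Optim. **9** 466-492.

[3] Bonnans, J. F. and Shapiro, A. (2000). Perturbation Analysis of Optimization Problems. Springer, New York.

[4] Caravenna, L. and Daneri, S. (2010). The disintegration of the Lebesgue measure on the faces of a convex function. J. Funct. Anal. **258** 3604-3661.

[5] Christof, C. and Wachsmuth, G. (2018). No-gap second-order conditions via a directional curvature functional. SIAM J. Optim. **28** 2097-2130.

[6] Cominetti, R. (1990). Metric regularity, tangent sets, and second-order optimality conditions. Appl. Math. Optim. **21** 265-287.

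[7] Cominetti, R. and Penot, J.-P. (1997). Tangent sets of order one and two to the positive cones of some functional spaces. Appl. Math. Optim. **36** 291-312.

[8] Drusvyatskiy, D., Ioffe, A. D. and Lewis, A. S. (2016). Generic minimizing behavior in semialgebraic optimization. SIAM J. Optim. **26** 513-534.

[9] Ewald, G., Larman, D. G. and Rogers, C. A. (1970). The directions of the line segments and of the r-dimensional balls on the boundary of a convex body in Euclidean space. Mathematika **17** 1-20.

[10] Fu, J. H. G. (1989). Curvature measures and generalized Morse theory. J. Differential Geom. **30** 619-642.

[11] Hettich, R. and Kortanek, K. O. (1993). Semi-infinite programming: theory, methods, and applications. SIAM Rev. **35** 380-429.

[12] Kawasaki, H. (1988). An envelope-like effect of infinitely many inequality constraints on second-order necessary conditions for minimization problems. Math. Programming **41** 73-96.

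[13] Kawasaki, H. (1989). An envelope appearing in semi-infinite programming. RIMS Kôkyûroku **680** 61-70.

[14] Larman, D. G. (1971). On a conjecture of Klee and Martin for convex bodies. Proc. London Math. Soc. (3) **23** 668-682.

[15] Mohammadi, A., Mordukhovich, B. S. and Sarabi, M. E. (2021). Parabolic regularity in geometric variational analysis. Trans. Amer. Math. Soc. **374** 1711-1763.

[16] Rockafellar, R. T. (1985). Maximal monotone relations and the second derivatives of nonsmooth functions. Ann. Inst. H. Poincaré Anal. Non Linéaire **2** 167-184.

[17] Rockafellar, R. T. and Wets, R. J.-B. (1998). Variational Analysis. Springer, Berlin.

[18] Spingarn, J. E. and Rockafellar, R. T. (1979). The generic nature of optimality conditions in nonlinear programming. Math. Oper. Res. **4** 425-430.

[19] Stein, E. M. (1970). Singular Integrals and Differentiability Properties of Functions. Princeton University Press, Princeton.
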